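\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sbar}{\overline{\sigma}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\flag}{{\rm flag}}

\begin{document}

\title{A Short Proof of the Expected Complexity of an Adaptive Cubic Regularisation Method with Random Gradients and Dynamic Hessian Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bellavia and Gurioli proved that an adaptive cubic regularisation method with random derivatives and dynamic Hessian accuracy finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-3/2})$ expected iterations, provided that each model is accurate with conditional probability at least $p>2/3$. We give a short, self-contained proof. It rests on one nonnegative potential, which falls by at least one at every accurate iteration and rises by at most one at every other iteration. The argument also strengthens the theorem. It holds for all $p>1/2$, divides the original bound by $3p/(3p-2)\ge 3$, and needs neither a special initial regulariser nor a Lipschitz continuous gradient.
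\end{abstract}

\noindent\textbf{Keywords.} Adaptive cubic regularisation; probabilistic models; nonconvex optimisation; expected complexity; drift analysis.

\section{Introduction}

Adaptive Cubic Regularisation (ARC) addresses the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x),
\end{equation}
with $f$ smooth and possibly nonconvex, by repeatedly minimising a quadratic model plus a cubic penalty. With exact derivatives, $O(\epsilon^{-3/2})$ iterations suffice to bring the gradient norm below $\epsilon$ \cite{CGT,NP}. In large problems the derivatives are often estimated by sampling, so the model is reliable only with some probability. Bellavia and Gurioli \cite{BG} studied a method of this kind, built on the dynamic rule for the Hessian accuracy proposed in \cite{BGM}. Their main result, \cite[Theorem~3.11]{BG}, shows that the order $\epsilon^{-3/2}$ survives in expectation, however poor the unreliable models are. Our purpose is to prove that result, with its constants, by a simpler argument.

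Sections~1.1 and~1.2 compare the argument with earlier ones. Section~2 recalls the algorithm and the hypotheses, Section~3 contains the whole proof, and Section~4 concludes.

\medskip\noindent
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\one_A$ for the indicator of an event $A$, and $\lfloor\cdot\rfloor$ for rounding down to an integer. A random variable and its realisations share the same symbol.

\subsection{Related works}

The proof in \cite{BG} adapts the counting scheme of Cartis and Scheinberg \cite{CS}. Iterations are sorted by accuracy, by outcome and by the size of the regulariser, and a system of inequalities between the expected sizes of these classes is then solved. This takes eleven counting variables and ten lemmas, three of which are imported from \cite{CS}. The threshold $2/3$, as opposed to $1/2$ in \cite{CS}, comes from an extra kind of rejected iteration (Step~4 below), which tightens the Hessian accuracy and leaves the regulariser unchanged.

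We know of no later simplification of this particular theorem, but other techniques exist for related methods. Gratton, Royer, Vicente and Zhang \cite{GRVZ} and Jin, Scheinberg and Xie \cite{JSX} bound the number of accurate iterations along each realisation and then apply a concentration inequality. Scheinberg and Xie \cite{SX} treat another ARC method in this way, for $p>1/2$. Blanchet, Cartis, Menickelly and Scheinberg \cite{BCMS} use a potential whose expected decrease depends on the step-size parameter, and control that parameter by a renewal-reward argument. Dzahini, Shashaani and Cartis \cite[Theorem~2.1]{DSC} recently replaced the renewal-reward argument with a short direct count, which takes a summability estimate for the step-size parameters as a separate input. All these frameworks require an accurate iteration with a small step-size parameter (here, a large regulariser) to enlarge that parameter. Step~4 violates this requirement, so they would need additional arguments to give the theorem of \cite{BG}.

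Our approach is additive drift analysis \cite{HY,Lengler}, a standard tool for evolutionary algorithms. We borrow from Akimoto, Auger and Glasmachers \cite{AAG} the idea of adding a two-sided logarithmic penalty for a badly tuned step size to a measure of progress. They used it for the $(1+1)$ evolution strategy on the sphere function. The local estimates in Lemma~\ref{local} are essentially those of \cite{BG,BGM}, which build on \cite{BGMST,CGT}. We prove them in full, in condensed form.

\subsection{Contributions}

\begin{itemize}
\item We exhibit a potential whose expected decrease is at least $2p-1$ at \emph{every} iteration before termination, whatever the value of the regulariser. Lemma~\ref{drift} and a telescoping sum then replace the entire stochastic analysis of \cite{BG}. No class of iterations is counted, and no renewal, summability or concentration result is needed.
\item The same proof extends the range $p>2/3$ to $p>1/2$ and lowers the factor $3p/[(3p-2)(2p-1)]$ in the bound to $1/(2p-1)$. It also removes the hypothesis on the initial regulariser, and the Lipschitz condition on $\nabla f$ that \cite{BG} imposes for one of its two stopping criteria.
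\end{itemize}

\section{The stochastic cubic regularisation algorithm}

The setting is that of \cite{BG}, starting with the class of objective functions.

\begin{assumption}\label{assf}
The function $f$ in \eqref{problem} belongs to $\mathcal{C}^2(\R^n)$ and satisfies $f\ge\flow$. For some $L_H>0$,
\[
\|\nabla^2 f(x)-\nabla^2 f(y)\|\le L_H\|x-y\|\qquad\text{for all }x,y\in\R^n.
\]
\end{assumption}

At the iterate $x_k$, a random vector $g_k$ and a random symmetric matrix $B_k$ take the place of $\nabla f(x_k)$ and $\nabla^2 f(x_k)$. With the regulariser $\sigma_k$, they define
\[
T_k(s)=f(x_k)+g_k^\top s+\tfrac12 s^\top B_ks,\qquad m_k(s)=T_k(s)+\frac{\sigma_k}{3}\|s\|^3.
\]
As in \cite{BG}, the subproblem solver is assumed to return a step $s_k$ with
\begin{equation}\label{mdecr}
m_k(s_k)<m_k(0)
\end{equation}
that meets one of the following stopping criteria, fixed for the whole run:
\begin{align}
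\|\nabla m_k(s_k)\|&\le\beta\min[\|s_k\|^2,\|g_k\|],\label{stopA}\\
\|\nabla m_k(s_k)\|&\le\beta\min[1,\|s_k\|]\,\|g_k\|.\label{stopB}
\end{align}

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm 2.1: The stochastic ARC method of \cite{BG}}
\begin{description}
\item[Step 0: Initialisation.] Fix $x_0\in\R^n$, $\sigma_0\ge\smin>0$, $\beta\in(0,1)$, $\alpha\in[0,\frac23)$, $\eta\in(0,1-\frac32\alpha)$, $\gamma>1$ and $c>0$. Put $\flag_0=1$ and perform Steps 1--5 for $k=0,1,\dots$
\item[Step 1: Gradient.] Draw $g_k$.
\item[Step 2: Hessian.] Put $c_k=c$ if $\flag_k=1$, and $c_k=\alpha(1-\beta)\|g_k\|$ if $\flag_k=0$. Draw $B_k$, with target accuracy $c_k$.
\item[Step 3: Trial step.] Find $s_k$ satisfying \eqref{mdecr} and the chosen stopping criterion.
\item[Step 4: Test on the step length.] If $\|s_k\|<1$, $\flag_k=1$ and $c>\alpha(1-\beta)\|g_k\|$, put $(x_{k+1},\sigma_{k+1},\flag_{k+1})=(x_k,\sigma_k,0)$ and skip Step 5.
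\item[Step 5: Test on the decrease.] Let
\[
\rho_k=\frac{f(x_k)-f(x_k+s_k)}{f(x_k)-T_k(s_k)}.
\]
If $\rho_k\ge\eta$, call the iteration \emph{successful} and put
\[
x_{k+1}=x_k+s_k,\qquad \sigma_{k+1}=\max[\smin,\sigma_k/\gamma],\qquad \flag_{k+1}=\one_{\{\|s_k\|\ge1\}}.
\]
Otherwise put $(x_{k+1},\sigma_{k+1},\flag_{k+1})=(x_k,\gamma\sigma_k,\flag_k)$.
\end{description}
}}
\end{center}

The updates keep $\sigma_k\ge\smin$. Condition \eqref{mdecr} says that $f(x_k)-T_k(s_k)>\sigma_k\|s_k\|^3/3$, so
\begin{equation}\label{fdecr}
f(x_k)-f(x_{k+1})\ge\frac{\eta\sigma_k}{3}\|s_k\|^3\qquad\text{at every successful iteration.}
\end{equation}
In particular, $f(x_k)$ never increases.

\subsection{Assumptions on the random models}

Let $\mathcal{F}_{k-1}$ be the $\sigma$-algebra describing the history before iteration $k$. All we use about it is that $x_0,\dots,x_k$ are $\mathcal{F}_{k-1}$-measurable. Fix positive constants $\kappa$, $\kappa_g$ and $\kappa_B$.

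\begin{defn}[Accurate iteration]\label{acc}
Iteration $k$ is \emph{accurate}, an event denoted by $I_k$, if $\|g_k\|\le\kappa_g$, $\|B_k\|\le\kappa_B$ and
\[
\|g_k-\nabla f(x_k)\|\le\kappa\left(\frac{(1-\beta)\|g_k\|}{\sigma_k}\right)^2,\qquad
\|B_k-\nabla^2f(x_k)\|\le c_k.
\]
\end{defn}

\begin{assumption}\label{assp}
There is $p\in(0,1]$ such that $\Pr(I_k\mid\mathcal{F}_{k-1})\ge p$ for all $k\ge0$. Moreover, $c\ge\alpha(1-\beta)\kappa_g$.
\end{assumption}

Both conditions are hypotheses of \cite[Theorem~3.11]{BG}.

\section{Complexity analysis}

Given $\epsilon>0$, we bound the expectation of
\[
N_\epsilon=\inf\{k\ge0:\ \|\nabla f(x_k)\|\le\epsilon\}.
\]
The following constants do not depend on $\epsilon$ or $p$. They are chosen to allow an exact comparison with \cite{BG}:
\[
b=1+\frac{\kappa_B}{\smin},\qquad
\delta=\kappa b\max\left[\frac{\kappa_g}{\smin},b\right],\qquad
\xi(\sigma)=\max[c,\alpha(\kappa_B+\sigma)],
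\]
\begin{equation}\label{sbar}
\sbar=\max\left[\frac{6\delta+3\alpha\kappa_B+L_H}{2(1-\eta)-3\alpha},\ \frac{6\delta+3c+L_H}{2(1-\eta)},\ \gamma\smin\right].
\end{equation}
With $L_g=\sup_x\|\nabla^2f(x)\|$, which may be infinite, we also set
\[
\lambda(\sigma)=\delta+\xi(\sigma)+\frac{L_H}{2}+\sigma+
\begin{cases}
\beta&\text{under \eqref{stopA}},\\[1mm]
\dfrac{\beta}{1-\beta}\bigl(\sigma+\min[\kappa_B,L_g+\xi(\sigma)]\bigr)&\text{under \eqref{stopB}},
\end{cases}
\]
\[
\kappa_u=\frac{3}{\eta\smin},\qquad \kappa_s=\kappa_u\,\lambda(\sbar)^{3/2}.
\]
Term by term, $\lambda$ is nondecreasing and satisfies $\lambda(q\sigma)\le q\lambda(\sigma)$ for $q\ge1$.

\subsection{Preliminary estimates}

When the model is accurate, a large regulariser guarantees success, and a success with a moderate regulariser guarantees progress.

\begin{lemma}\label{local}
Let Assumptions \ref{assf} and \ref{assp} hold. Suppose that iteration $k$ is accurate and reaches Step~5.
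\begin{itemize}
\item[(i)] If $\sigma_k\ge\sbar$, the iteration is successful.
\item[(ii)] If the iteration is successful and $\sigma_k<\gamma\sbar$, then $\kappa_s\bigl(f(x_k)-f(x_{k+1})\bigr)\ge\|\nabla f(x_{k+1})\|^{3/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We omit the index $k$, except in $c_k$, and write $t=\|s\|$, $\xi=\xi(\sigma)$ and $r=\nabla m(s)=g+Bs+\sigma ts$. Either stopping criterion gives $\|r\|\le\beta\|g\|$, whence
\begin{equation}\label{gbound}
(1-\beta)\|g\|\le\|B\|t+\sigma t^2\le(\kappa_B+\sigma)\max[t,t^2].
\end{equation}
Thus $a=(1-\beta)\|g\|/\sigma$ satisfies $a\le b\max[t,t^2]$, as well as $a\le\kappa_g/\smin$. If $t<1$, then $a^2\le b^2t^2$, and passing Step~4 implies $c_k\le\alpha(1-\beta)\|g\|\le\alpha(\kappa_B+\sigma)t$. If $t\ge1$, then $a^2\le(\kappa_g/\smin)bt^2$, and $c_k\le c\le ct$ by Assumption~\ref{assp}. In both cases Definition~\ref{acc} yields
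\begin{equation}\label{errors}
\|g-\nabla f(x)\|\le\delta t^2,\qquad\|B-\nabla^2f(x)\|\le\xi t.
\end{equation}

(i) If $\sigma\ge\sbar$, then $6\delta+3\xi+L_H\le2(1-\eta)\sigma$ by \eqref{sbar}. Taylor's theorem, \eqref{errors} and \eqref{mdecr} give
\[
f(x+s)-T(s)\le\Bigl(\delta+\frac\xi2+\frac{L_H}{6}\Bigr)t^3\le(1-\eta)\frac{\sigma}{3}t^3\le(1-\eta)\bigl(f(x)-T(s)\bigr),
\]
that is, $\rho\ge\eta$.

(ii) Under \eqref{stopA}, $\|r\|\le\beta t^2$. Under \eqref{stopB}, we use \eqref{gbound} and $\|B\|\le\min[\kappa_B,L_g+\xi t]$ to get
\[
\|r\|\le\frac{\beta}{1-\beta}\min[1,t]\bigl(\|B\|t+\sigma t^2\bigr)\le\frac{\beta}{1-\beta}\bigl(\min[\kappa_B,L_g+\xi]+\sigma\bigr)t^2.
\]
In either case, Taylor's theorem for $\nabla f$ and \eqref{errors} give
\[
\|\nabla f(x+s)\|\le\Bigl(\delta+\xi+\frac{L_H}{2}\Bigr)t^2+\|g+Bs\|
\le\Bigl(\delta+\xi+\frac{L_H}{2}+\sigma\Bigr)t^2+\|r\|\le\lambda(\sigma)t^2.
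\]
Let $q=\max[1,\sigma/\sbar]<\gamma$, so that $\lambda(\sigma)\le q\lambda(\sbar)$. We have $\sigma\ge q^{3/2}\smin$, because either $q=1$ or $\sigma=q\sbar\ge q\gamma\smin$. Hence, by \eqref{fdecr},
\[
\kappa_s\bigl(f(x)-f(x+s)\bigr)\ge\frac{\sigma}{\smin}\lambda(\sbar)^{3/2}t^3\ge\bigl(q\lambda(\sbar)t^2\bigr)^{3/2}\ge\|\nabla f(x+s)\|^{3/2}.\qedhere
\]
\end{proof}

\subsection{Bound on the change of a potential}

An accurate iteration always achieves something: it lowers the flag, or moves $\sigma_k$ towards $\sbar$, or reduces $f$ by a multiple of $\epsilon^{3/2}$. The potential measures these three gains in the same unit. Define the \emph{level} of the regulariser as
\[
\ell_k=\lfloor\log_\gamma(\sigma_k/\sbar)\rfloor,
\]
and let
\[
P_k=\flag_k+\kappa_u\bigl(f(x_k)-\flow\bigr),\qquad
Q_k=|\ell_k|+2\kappa_s\epsilon^{-3/2}\bigl(f(x_k)-\flow\bigr).
\]
The potential is
\[
\Phi_k=(1+P_k+Q_k)\,\one_{\{k<N_\epsilon\}}\ \ge 0.
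\]

\begin{lemma}\label{drift}
Let Assumptions \ref{assf} and \ref{assp} hold. For every realisation and every $k<N_\epsilon$,
\[
\Phi_{k+1}\le\Phi_k-1\quad\text{if iteration $k$ is accurate},\qquad
\Phi_{k+1}\le\Phi_k+1\quad\text{otherwise}.
\]
\end{lemma}

\begin{proof}
If $k+1=N_\epsilon$, then $\Phi_{k+1}=0\le\Phi_k-1$. So let $k+1<N_\epsilon$. If the iteration ends at Step~4, the flag drops from $1$ to $0$ and nothing else changes, so $\Phi_{k+1}=\Phi_k-1$.

Suppose now that Step~5 is reached. The flag can rise only at a successful iteration with $\|s_k\|\ge1$, and then $\kappa_u(f(x_k)-f(x_{k+1}))\ge1$ by \eqref{fdecr}. Hence $P_{k+1}\le P_k$. Since $\sigma_k/\gamma\le\sigma_{k+1}\le\gamma\sigma_k$, the level changes by at most one, and $Q_{k+1}\le Q_k+1$. It remains to show that $Q_{k+1}\le Q_k-1$ if the iteration is accurate.
\begin{itemize}
\item If it is not successful, then $\sigma_k<\sbar$ by Lemma~\ref{local}(i). So $\ell_k\le-1$ and $\ell_{k+1}=\ell_k+1$, and the first term of $Q_k$ falls by one.
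\item If it is successful and $\sigma_k\ge\gamma\sbar$, then $\sigma_{k+1}=\sigma_k/\gamma$. So $\ell_k\ge1$ and $\ell_{k+1}=\ell_k-1$, and again the first term falls by one.
\item If it is successful and $\sigma_k<\gamma\sbar$, then the second term falls by at least two, by Lemma~\ref{local}(ii) and $\|\nabla f(x_{k+1})\|>\epsilon$. The first term rises by at most one.\qedhere
\end{itemize}
\end{proof}

\subsection{Bound on the expected number of iterations}

The complexity bound follows by summation.

\begin{theorem}\label{main}
Let Assumptions \ref{assf} and \ref{assp} hold with $p>1/2$. Then Algorithm~2.1, with either \eqref{stopA} or \eqref{stopB}, satisfies
\begin{equation}\label{bound}
\E[N_\epsilon]\le\frac{1}{2p-1}\Bigl[\bigl(f(x_0)-\flow\bigr)\bigl(2\kappa_s\epsilon^{-3/2}+\kappa_u\bigr)+|\ell_0|+2\Bigr].
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{drift}, for every $k\ge0$,
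\[
\Phi_k-\Phi_{k+1}\ge(2\cdot\one_{I_k}-1)\,\one_{\{k<N_\epsilon\}}.
\]
In particular $0\le\Phi_k\le\Phi_0+k$, and $\Phi_0$ is deterministic, so $\Phi_k$ is integrable. As $\{k<N_\epsilon\}\in\mathcal{F}_{k-1}$, Assumption~\ref{assp} gives
\[
\E[\Phi_k]-\E[\Phi_{k+1}]\ge(2p-1)\Pr(N_\epsilon>k).
\]
Summing over $k<K$ yields $(2p-1)\sum_{k<K}\Pr(N_\epsilon>k)\le\Phi_0$. The sum tends to $\E[N_\epsilon]$ as $K\to\infty$, and $\Phi_0$ is at most the square bracket in \eqref{bound}.
\end{proof}

To recover the original statement, we only have to match the constants. The threshold used in \cite{BG}, which we denote by $\sbar_*$, is the larger of the first two entries in \eqref{sbar}. The leading constant there is $\kappa_s^*=3/(\eta\smin\nu^{3/2})$, where
\[
\nu^{-1}=
\begin{cases}
\delta+\xi(\sbar_*)+L_H/2+\beta+\sbar_*&\text{under \eqref{stopA}},\\[1mm]
\bigl((1+\beta)\delta+\xi(\sbar_*)+L_H/2+\beta L+\sbar_*\bigr)/(1-\beta)&\text{under \eqref{stopB}},
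\end{cases}
\]
and $L$ is a Lipschitz constant of $\nabla f$. The constant $\kappa_u$ is left implicit in \cite{BG}, where it also arises from the decrease $\eta\smin/3$ on successful steps of length at least one.

\begin{corollary}[{\cite[Theorem~3.11]{BG}}]
Let Assumptions \ref{assf} and \ref{assp} hold with $p>2/3$, and let $\sigma_0=\gamma^{-i}\sbar_*$ for a positive integer $i$. If \eqref{stopB} is used, let $\nabla f$ be $L$-Lipschitz continuous. Then
\[
\E[N_\epsilon]\le\frac{3p}{(3p-2)(2p-1)}\left[\bigl(f(x_0)-\flow\bigr)\bigl(2\kappa_s^*\epsilon^{-3/2}+\kappa_u\bigr)+\log_\gamma\Bigl(\frac{\sbar_*}{\sigma_0}\Bigr)+2\right].
\]
\end{corollary}

\begin{proof}
Since $\gamma\smin\le\gamma\sigma_0\le\sbar_*$, we have $\sbar=\sbar_*$ and $|\ell_0|=i=\log_\gamma(\sbar_*/\sigma_0)$. Under \eqref{stopA}, $\lambda(\sbar)=\nu^{-1}$. Under \eqref{stopB}, $L_g\le L$ gives
\[
\lambda(\sbar)\le\delta+\frac{L_H}{2}+\frac{\xi(\sbar)+\sbar+\beta L}{1-\beta}\le\nu^{-1}.
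\]
So $\kappa_s\le\kappa_s^*$, and \eqref{bound} gives the claim even without the factor $3p/(3p-2)\ge3$.
\end{proof}

\section{Conclusion and perspectives}

The theorem of Bellavia and Gurioli follows from two Taylor estimates and a one-step inequality for a single potential. Because the flag is part of that potential, the rejections at Step~4 cost only an additive term independent of $\epsilon$, and they have no effect on the admissible range of $p$. The proof relies on exact function values, through the monotonicity of $f(x_k)$. It would be of interest to know whether a similar potential also shortens the analysis of ARC methods with noisy function values, such as those in \cite{SX}.

\end{document}
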